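\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\title{Order-Optimal Circular Search for Sectorial Coverage Control with Load Balancing under H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sectorial coverage control divides an annular region into $N$ sectors of equal workload by radial bars. The circular search of Zhai and Fan approximates the best such partition from $K$ trials. Its error estimate is of first order in $1/K$, can grow exponentially with $N$, and requires nonsingular Hessians. This paper determines the best possible order of the error. If the boundary slopes, the density, the service cost and its gradient are $\alpha$-H\"older with $0\le\alpha\le1$, a search that balances the workload only once has error $O(N^{-\alpha}K^{-1-\alpha})$, with no Hessian condition. For the squared-distance cost and data of any H\"older order $\alpha\ge0$, the error is $O(N^{-\alpha-\min\{\alpha,1\}}K^{-1-\alpha})$, provided that $N$ is large when $\alpha>1$. For large $N$, both orders are optimal in the worst case among randomized searches with balanced trials, and among deterministic searches with arbitrary trials. For $\alpha\le1$, a randomized protocol started from a balanced partition attains the same accuracy with $O(K)$ bits per link of the ring. For large $N$ and small tolerance, its total communication is optimal up to a constant factor.
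\end{abstract}

Keywords: coverage control, multi-agent systems, equitable partition, circular search, communication complexity

\section{Introduction}

A team of mobile agents that responds to events in a region has two objectives. The cost of servicing the events should be low, and the work should be shared evenly. Coverage control addresses the first objective by assigning a subregion to each agent and steering the agent to a good position in it \cite{cor04}. The second objective leads to equitable partitions, which can be generated by weighted Voronoi diagrams \cite{cort10,pav11}. In non-convex regions the cells of these diagrams may be disconnected \cite{pal19}. Moreover, descent laws generally certify only local optimality. Constant-factor guarantees are known for coverage without a workload constraint \cite{sad23}.

For annular regions, Zhai and Fan \cite{zf22} proposed to separate the agents by rotating radial bars; see also \cite{zfz23}. The equitable partitions then form a one-parameter family, so global optimization becomes feasible. Their circular search fixes one bar at each of $K$ angles, rebalances the others each time, and keeps the best outcome. Theorem~3.2 of \cite{zf22} states that any tolerance can be reached in this way. Its proof assumes that the local costs have nonsingular Hessians at their minimizers, and bounds the error by
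\begin{equation}\label{old}
\frac{\mathrm{const}}{K}\sum_{i=1}^N\left(\frac{\bar\omega}{\underline\omega}\right)^{i-1}+\epsilon .
\end{equation}
Here $\bar\omega$ and $\underline\omega$ bound the angular workload density, and $\epsilon$ is the error left by stopping the dynamics in finite time.

Subsequent work has mainly enlarged the class of environments. Conformal maps carry the sectorial partition to non-star-shaped annuli, again with a search of arbitrarily small tolerance \cite{fz25}, and to surfaces with several holes \cite{fz26}. The controllers in \cite{zl25,z26} need no prescribed reference point and drive each agent to an optimum of its own subregion. To the best of our knowledge, it has not been determined how many trials or how much communication the search needs, or how these quantities depend on $N$.

This paper answers these questions for radial bars and H\"older data. Its contributions are the following.
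\begin{enumerate}
\item A finite-time search has error $O(N^{-\kappa}K^{-1-\alpha})$ without any Hessian condition (Theorem~\ref{thm:up}). Here $\kappa=\alpha$ for general costs with $\alpha\le1$, and $\kappa=\alpha+\min\{\alpha,1\}$ for the squared distance, with $N$ large if $\alpha>1$. In contrast to (\ref{old}), the bound improves with $N$ whenever $\alpha>0$.
\item For large $N$, this order is optimal in $N$ and $K$ jointly (Theorem~\ref{thm:low}). The lower bound covers randomized adaptive searches with balanced trials and deterministic searches with arbitrary trials.
\item For $\alpha\le1$ and a balanced initial partition, the same accuracy is attained with probability $2/3$ using $O(K)$ bits per link, with no logarithmic factor (Theorem~\ref{thm:bits}). For large $N$ and small tolerance, the total number of bits is of optimal order (Theorem~\ref{thm:bitlow}).
\end{enumerate}

Several tools are borrowed. Cumulative mass coordinates are standard in transport on the circle \cite{del10}, and the semiconcavity of a minimum of regular functions is classical \cite{can04}. The protocol combines the Faber--Schauder expansion with unbiased rounding \cite{ali17} and with elimination of candidates \cite{eve06}, on an accelerated schedule of the kind used in \cite{aga17}. Lower bounds by hidden bumps are standard \cite{nov88}, and set disjointness was applied to non-convex distributed optimization in \cite{ak20}. What is added here is the sharp dependence of the local costs on $N$, the realization of hard instances by workload densities, and an overflow rule that lets the protocol work with one-sided regularity.

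Section~\ref{sec:prob} states the problem and the measures of search effort. Section~\ref{sec:main} contains the algorithms and proofs. Section~\ref{sec:cas} applies the results to the example of \cite{zf22}, and Section~\ref{sec:con} lists the remaining questions.

\section{Problem Formulation}\label{sec:prob}

Let $\Omega=\{(r,\theta): r_{in}(\theta)\le r\le r_{out}(\theta)\}$ carry a Borel workload density $\rho$, normalized by $\int_\Omega\rho\,dq=1$. Put
$$
\omega(\theta)=\int_{r_{in}(\theta)}^{r_{out}(\theta)}\rho(r,\theta)\,r\,dr,\qquad U(\theta)=\int_0^\theta\omega(\vartheta)\,d\vartheta .
$$
There are $N\ge2$ agents with single-integrator dynamics, indexed cyclically by $I_N=\{1,\dots,N\}$. Each knows $N$ and its own index, and communicates with its two neighbors. Their radial bars have phases $\varphi_1<\dots<\varphi_N<\varphi_{N+1}=\varphi_1+2\pi$. Let $E_i$ be the closed sector of $\Omega$ between $\varphi_i$ and $\varphi_{i+1}$, with workload $m_i=U(\varphi_{i+1})-U(\varphi_i)$. Given a service cost $f$, write $J_{E_i}(p)=\int_{E_i}f(p,q)\rho(q)\,dq$ and $J(\varphi,\mathbf p)=\sum_iJ_{E_i}(p_i)$. The optimum sought by the circular search of \cite{zf22} is
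\begin{equation}\label{prob}
J^*=\min\{J(\varphi,\mathbf p):\ m_i=1/N,\ p_i\in E_i,\ i\in I_N\}.
\end{equation}
As in \cite{zf22}, an agent can compute a minimizer of $J_{E_i}$ over its own sector.

\begin{assum}\label{ass}
Fix $\alpha\ge0$ and $L\ge1$. The functions $r_{in},r_{out}$ are $L$-Lipschitz, with $r_{in}\ge1/L$ and $r_{in}+1/L\le r_{out}\le L$, and $1/L\le\rho\le L$. In addition, one of the following cases holds.
\begin{itemize}
\item[(G)] General cost: $\alpha\le1$ and $\kappa=\alpha$. The functions $r'_{in}$, $r'_{out}$ and $\rho$ are $\alpha$-H\"older with constant $L$. On $\operatorname{conv}(\Omega)\times\Omega$, the cost $f$ is Borel and continuously differentiable in $p$, with $|f|\le L$ and $|\nabla_pf|\le L$. The maps $f(p,\cdot)$ and $\nabla_pf(\cdot,q)$ are $\alpha$-H\"older with constant $L$.
\item[(Q)] Quadratic cost: $\alpha\le1$ and $\kappa=2\alpha$. The curves and $\rho$ are as in (G), and $f(p,q)=|p-q|^2$.
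\item[(S)] Quadratic cost with smoother data: $\alpha>1$ and $\kappa=1+\alpha$. Here $f(p,q)=|p-q|^2$. With $\nu=\lceil\alpha\rceil-1$, the curves and an extension of $\rho$ to the plane have $C^{\nu,\alpha-\nu}$ norms at most $L$.
\end{itemize}
For $\alpha=0$ the H\"older conditions are omitted.
\end{assum}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $L$. In the proofs, ``$0$-H\"older'' means bounded. The plane is identified with $\mathbb C$, with imaginary unit $\jj$ and Euclidean inner product $\langle\cdot,\cdot\rangle$.

Place the polar axis along the initial position of the first bar, and let $\Theta=U^{-1}$. The equitable partitions are exactly
\begin{equation}\label{offset}
\varphi_i(x)=\Theta\left(\frac{i-1+x}{N}\right),\qquad i\in I_N,
\end{equation}
where $x\in\mathbb R$ is called the \emph{offset}. Let $F(x)=\sum_i\min_{p\in E_i}J_{E_i}(p)$ for this partition. Increasing $x$ by $1$ only relabels the sectors, so $F$ is $1$-periodic and $J^*=\min F$. The \emph{error} of an offset $x$ is $F(x)-J^*$. The sectors at offset $0$ are the \emph{reference sectors}.

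Search effort is measured in two ways. The first is the one used in \cite{zf22}. The second places no limit on local sensing or computation.

\begin{defn}\label{def:trial}
In a \emph{trial}, the bars are placed at a chosen configuration, and agent $i$ observes $m_i$ and the function $J_{E_i}(\cdot)$. The trial is \emph{balanced} if the configuration is equitable. A moving bar also measures the workload it sweeps. A \emph{search} performs trials, possibly adaptively, and returns an offset.
\end{defn}

\begin{defn}\label{def:prot}
In a \emph{protocol}, the team starts at offset $0$, and agent $i$ knows $\alpha$, $L$, $f$, and the shape and density of reference sectors $i$ and $i+1$. Neighbors exchange nonempty binary messages, whose timing carries no information. The protocol \emph{succeeds with tolerance} $\epsilon$ if all agents return the same offset and its error is at most $\epsilon$. When rounds are counted instead of bits, the ring is synchronous and each link carries at most one bit per round in each direction.
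\end{defn}

\section{Main Results}\label{sec:main}

This section first establishes the regularity of the local costs as functions of the offset. The search and its lower bound come next, followed by the protocol and its lower bound. The location optimization problem is treated last.

Define the chart
$$
\Phi(v,\theta)=\big((1-v)r_{in}(\theta)+v\,r_{out}(\theta)\big)e^{\jj\theta},\qquad X(v,u)=\Phi(v,\Theta(u)),\qquad v\in[0,1].
$$
In the variables $(v,\theta)$ the workload has density $\varrho=\rho(\Phi)\,|\Phi|\,(r_{out}-r_{in})$, and $\omega=\int_0^1\varrho\,dv$. Let $\mu_u$ be the image under $X(\cdot,u)$ of the probability measure $\varrho(v,\Theta(u))\,dv/\omega(\Theta(u))$. Then $\rho\,dq=d\mu_u(q)\,du$. The mean $\gamma(u)=\int q\,d\mu_u(q)$ lies on the bar with phase $\Theta(u)$. Set
$$
h(p,u)=\begin{cases}\int f(p,q)\,d\mu_u(q)&\text{in case (G)},\\ |p-\gamma(u)|^2&\text{in cases (Q) and (S)},\end{cases}
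\qquad G(p,s)=\int_s^{s+1/N}h(p,u)\,du,
$$
and define the local costs
$$
g(s)=\min_{v\in[0,1],\ u\in[s,s+1/N]}G(X(v,u),s),\qquad g_i(x)=g\left(\frac{i-1+x}{N}\right).
$$
For the quadratic cost, $\int f(p,q)\,d\mu_u-h(p,u)$ is the variance of $\mu_u$, which does not depend on $p$. Hence in all three cases
\begin{equation}\label{sum}
F(x)=\mathrm{const}+\sum_{i=1}^Ng_i(x).
\end{equation}
Since $G$ and $X$ are continuous, so is $F$, and the minimum in (\ref{prob}) is attained.

\begin{lemma}\label{lem:chart}
In cases (G) and (Q), for all $d\ge0$,
$$
|X(v,u+d)-X(v,u)|\le Cd,\qquad |X(v,u+d)+X(v,u-d)-2X(v,u)|\le Cd^{1+\alpha},
$$
and $\gamma$ and $h(p,\cdot)$ are $\alpha$-H\"older with constant $C$ for $p\in\operatorname{conv}(\Omega)$. In case (S), the $C^{\nu,\alpha-\nu}$ norm of $\gamma$ is at most $C$.
\end{lemma}

\begin{proof}
The functions $\varrho$ and $\omega$ lie between $1/C$ and $C$. In cases (G) and (Q) they are $\alpha$-H\"older in $\theta$, uniformly in $v$. Thus $\Theta'=1/\omega(\Theta)$ is bounded and $\alpha$-H\"older, and so is $\partial_uX=\partial_\theta\Phi\cdot\Theta'$. For $\alpha=0$ these derivatives are taken almost everywhere. Integration gives the two inequalities. The functions $\gamma$ and $\int f(p,q)\,d\mu_u$ are integrals over $v$ of products of bounded $\alpha$-H\"older functions of $u$, which proves the claims on $\gamma$ and $h$. In case (S), the functions $\Phi(v,\cdot)$, $\varrho(v,\cdot)$, $1/\omega$ and $\Theta'$ have bounded $C^{\nu,\alpha-\nu}$ norms, and the same formula for $\gamma$ applies.
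\end{proof}

The minimizer in a non-convex sector may jump as the sector rotates. The next lemma avoids tracking it: one minimizer is carried along with the sector and used as a competitor.

\begin{lemma}\label{lem:semi}
In cases (G) and (Q) there is a number $A=CN^{-\kappa}$ such that
\begin{equation}\label{semi}
g_i(x+\delta)+g_i(x-\delta)-2g_i(x)\le\frac AN\,\delta^{1+\alpha},\qquad x\in\mathbb R,\quad 0\le\delta\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Put $s=(i-1+x)/N$ and $d=\delta/N$. Let $p_0=X(v,u_0)$ attain $g(s)$. The points $p_\pm=X(v,u_0\pm d)$ are admissible for $g(s\pm d)$. Let $\lambda=1$ in case (G) and $\lambda=N^{-\alpha}$ in case (Q), so that $\lambda\ge1/N$. For $p\in\operatorname{conv}\{p_0,p_+,p_-\}$ and $u,u'\in[s-1/N,s+2/N]$, we claim that
\begin{equation}\label{local}
|h(p,u)-h(p,u')|\le C\lambda|u-u'|^\alpha,\qquad|\nabla_ph(p,u)|\le C\lambda .
\end{equation}
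In case (G) this follows from Lemma~\ref{lem:chart} and Assumption~\ref{ass}. In case (Q), $p_0$ is a point of the sector nearest to the centroid $c(s)=N\int_s^{s+1/N}\gamma\,du$. As $\gamma(s)$ belongs to the sector,
$$
|p_0-c(s)|\le|\gamma(s)-c(s)|\le CN^{-\alpha}.
$$
Therefore $|p-\gamma(u)|\le CN^{-\alpha}$ for all $p$ and $u$ under consideration, which gives (\ref{local}).

The left side of (\ref{semi}) is at most $G(p_+,s+d)+G(p_-,s-d)-2G(p_0,s)=T_1+T_2+T_3$, where
\begin{align*}
T_1&=G(p_0,s+d)+G(p_0,s-d)-2G(p_0,s),\\
T_2&=G(p_+,s)+G(p_-,s)-2G(p_0,s),\\
T_3&=\sum_\pm\big[G(p_\pm,s\pm d)-G(p_0,s\pm d)-G(p_\pm,s)+G(p_0,s)\big].
\end{align*}
With $R(u)=h(p_0,u)-h(p_0,u-d)$, the first term is
$$
T_1=\int_0^d\big[R(s+1/N+t)-R(s+t)\big]\,dt\le C\lambda d^{1+\alpha}.
$$
Since $\nabla_ph(\cdot,u)$ is bounded and $\alpha$-H\"older, Lemma~\ref{lem:chart} gives
$$
h(p_+,u)+h(p_-,u)-2h(p_0,u)=\langle\nabla_ph(p_0,u),p_++p_--2p_0\rangle+O(d^{1+\alpha})=O(d^{1+\alpha}).
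$$
Hence $T_2\le Cd^{1+\alpha}/N\le C\lambda d^{1+\alpha}$. Each bracket in $T_3$ is a difference of integrals of $h(p_\pm,u)-h(p_0,u)$ over two intervals of length $d$, so $T_3\le C\lambda d^2$ by (\ref{local}). The total is at most $C\lambda N^{-1-\alpha}\delta^{1+\alpha}$, and $\lambda N^{-\alpha}=N^{-\kappa}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
In case (S) there is $N_1=N_1(\alpha,L)$ such that, for $N\ge N_1$, the derivative $F^{(\nu+1)}$ exists and is $(\alpha-\nu)$-H\"older with constant $CN^{-1-\alpha}$.
\end{lemma}

\begin{proof}
Since $\varrho/\omega\ge1/C$, we have $\gamma(u)=X(\bar v,u)$ with $1/C\le\bar v\le1-1/C$. The curves are Lipschitz, so $\gamma(u)$ is at distance at least $1/C$ from the complement of $\Omega$. Also $|c(s)-\gamma(s)|\le C/N$, and each sector has angle at most $C/N$. For large $N$, the centroid $c(s)$ therefore lies both in $\Omega$ and in the convex cone between the two bars. It is thus the minimizer, and $\nabla_pG(c(s),s)=0$ yields
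$$
g'(s)=|c(s)-\gamma(s+1/N)|^2-|c(s)-\gamma(s)|^2 .
$$
Let $e(s)$ be either of the two differences on the right. It is an average of integrals of $\gamma'$ over intervals of length at most $1/N$ that move with $s$. Hence the $C^{0,\alpha-\nu}$ norm of $e^{(l)}$ is at most $C/N$ for $l\le\nu-1$, and it is at most $C$ for $l=\nu$. Since $\nu\ge1$, every term in the Leibniz expansion of $(|e|^2)^{(\nu)}$ has a factor of order at most $\nu-1$. Thus $g^{(\nu+1)}$ has H\"older constant $C/N$. The substitution $s=(i-1+x)/N$ multiplies this constant by $N^{-1-\alpha}$, and (\ref{sum}) completes the proof.
\end{proof}

Algorithm~\ref{alg:search} moves the bars according to
\begin{equation}\label{dyn}
\dot\varphi_i=V_i/\omega(\varphi_i),\qquad\text{that is,}\qquad\frac{d}{dt}U(\varphi_i)=V_i .
\end{equation}
When all the $V_i$ are equal, the workloads do not change. One balancing phase is therefore enough for all trials.

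\begin{algorithm}[t]
\caption{Balanced Circular Search}\label{alg:search}
\begin{algorithmic}[1]
\State Pass the partial sums of the initial workloads along the ring. Run (\ref{dyn}) for unit time with $V_i=(i-1)/N-\sum_{l<i}m_l(0)$.
\State Run (\ref{dyn}) for unit time with $V_i=1/N$. At the offsets $k/K$, $0\le k<K$, agent $i$ records $\min_{p\in E_i}J_{E_i}(p)$.
\State Add the records along $1\to2\to\dots\to N$, so that agent $N$ obtains all $F(k/K)$.
\State In cases (G) and (Q), let $\hat x$ be the best of these offsets. In case (S), extend the values periodically. On each $[k/K,(k+1)/K]$, interpolate them at $k/K,\dots,(k+\nu+1)/K$ by a polynomial of degree at most $\nu+1$, and let $\hat x\in[0,1]$ minimize the resulting function.
\State Circulate $\hat x$ and run (\ref{dyn}) for unit time with $V_i=(\hat x-1)/N$. Move agent $i$ to a minimizer of $J_{E_i}$ over $E_i$, along the image under $\Phi$ of a line segment.
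\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold, with $K\ge1$ and $N\ge2$, and with $N\ge N_1$ in case (S). Algorithm~\ref{alg:search} uses $K$ balanced trials and stops in finite time at a feasible configuration of (\ref{prob}) with
$$
0\le J(\varphi,\mathbf p)-J^*\le C\,N^{-\kappa}K^{-1-\alpha}.
$$
The bars never collide, the agents remain in $\Omega$, and the workloads are equal at all times after Step~1. Each link carries $O(K)$ real numbers.
\end{theorem}

\begin{proof}
During Step~1, $m_i(t)=(1-t)m_i(0)+t/N>0$, and the step ends at offset $0$. Afterwards the bars satisfy (\ref{offset}), and they stop at offset $\hat x$. The paths of the agents lie in $\Omega$ because the domain of $\Phi$ is convex. The message count is immediate, and the final cost is $F(\hat x)$.

In cases (G) and (Q), let $x^*$ minimize $F$. Summing (\ref{semi}) over $i$ and using $F\ge J^*$ gives
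\begin{equation}\label{growth}
F(x^*\pm\delta)-J^*\le F(x^*+\delta)+F(x^*-\delta)-2J^*\le A\delta^{1+\alpha},\qquad0\le\delta\le\tfrac12 .
\end{equation}
Some grid point lies within $1/(2K)$ of $x^*$ modulo $1$, so the error is at most $A(2K)^{-1-\alpha}$.

In case (S), Lemma~\ref{lem:smooth} shows that on $[k/K,(k+\nu+1)/K]$ the function $F$ differs from its Taylor polynomial of degree $\nu+1$ at $k/K$ by at most $C(NK)^{-1-\alpha}$. The interpolation reproduces this polynomial, and its Lebesgue constant depends only on $\nu$. The interpolant is therefore uniformly within $C(NK)^{-1-\alpha}$ of $F$. The error of its minimizer is at most twice this amount.
\end{proof}

\begin{remark}
Convergence does not need Lipschitz boundaries. Suppose that the curves are only continuous, as in \cite{zf22}, and that the other conditions of case (G) hold with $\alpha=0$. Let $\varpi$ be a modulus of continuity of $X$ in $u$. Carrying the minimizers through a shift $d$ changes each local cost by at most $2Ld+L\varpi(d)/N$. The error of Algorithm~\ref{alg:search} is then at most $L/K+L\varpi(1/(2NK))$, again with no Hessian condition.
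\end{remark}

We now construct the instances used in both lower bounds. Until the end of Lemma~\ref{lem:hard}, all constants depend only on $\alpha$. Let
\begin{equation}\label{hard}
\Omega=\{1\le r\le3\},\qquad\rho(r,\theta)=\frac{1+3(r-2)b(\theta)}{4\pi r},\qquad|b|\le\frac16,\qquad\int_0^{2\pi}b\,d\theta=0 .
\end{equation}
Then $\omega\equiv1/(2\pi)$, so $\varphi_i(x)=(i-1+x)\Delta$ with $\Delta=2\pi/N$. On the bar with phase $\theta$, the means of $r$ and $r^2$ are $2+b(\theta)$ and $13/3+4b(\theta)$. In case (G) take
$$
f(p,q)=2-\tfrac14(|p|^2-5)(|q|-2).
$$
For this cost and for the quadratic cost, $J_{E_i}(\cdot)$ depends on $b$ only through
\begin{equation}\label{moments}
s_i=\int_{\varphi_i}^{\varphi_{i+1}}b\,d\theta,\qquad z_i=\int_{\varphi_i}^{\varphi_{i+1}}(2+b)e^{\jj\theta}\,d\theta .
\end{equation}
The factor $(|p|^2-5)/4$ ranges over $[-1,1]$ on every sector. For $N\ge8$, the centroid $Nz_i/(2\pi)$ of an equitable sector has modulus between $\frac{11}{6}\cos(\Delta/2)$ and $\frac{13}{6}$, so it lies in the sector. Consequently
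\begin{equation}\label{Fhard}
F=2-\frac1{2\pi}\sum_i|s_i|\quad\text{in (G)},\qquad F=\frac{13}3-\frac N{4\pi^2}\sum_i|z_i|^2\quad\text{in (Q) and (S)}.
\end{equation}

The function $b$ consists of a background $b_0$ and narrow perturbations, called needles. Let $a>0$ be a small constant. In cases (G) and (Q), let $\sigma_i=(-1)^i$, except that $\sigma_N=0$ when $N$ is odd. Fix a smooth $\zeta\ge0$ with support in $(1/2,1)$ and integral $1$, and set
$$
b_0(\theta)=a\Delta^\alpha\sum_i\sigma_i\,\zeta(\theta/\Delta-i+1),\qquad P=\{2,\dots,N-1\}.
$$
In case (S), let $b_0=a\cos\theta$ and $\sigma_i=-1$, and let $P$ index the reference sectors whose angles lie in $[\pi/6,5\pi/6]$. In all cases $|P|\ge N/4$ for $N\ge24$.

For an integer $M$, put $d=\Delta/(2M)$ and define the \emph{windows} $W_k=(\frac{k-1}{2M},\frac k{2M})$, $1\le k\le M$. Fix a smooth $\chi$ with support in $(0,1)$ and $\max\chi''=1$. The needle $\psi_{ik}$ is given by
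$$
B_{ik}(\theta)=a\,d^{3+\alpha}\chi\left(\frac{\theta-(i-1)\Delta}{d}-k+1\right),\qquad\psi_{ik}=B_{ik}'''+B_{ik}' .
$$
Given sets $Y_1,\dots,Y_M\subseteq P$, let $b=b_0-\sum_k\sum_{i\in Y_k}\sigma_i\psi_{ik}$, extended periodically.

The needles have disjoint supports, and $\psi_{ik}^{(l)}=O(ad^{\alpha-l})$ for each fixed $l$. The bumps of $b_0$ in (G) and (Q) satisfy the same bounds with $\Delta$ in place of $d$. Hence the H\"older norm of order $\alpha$ of $b$ is $O(a)$. We fix $a$ so small that $|b|\le1/6$. Assumption~\ref{ass} then holds with some $L_0=L_0(\alpha)$ independent of $N$, $M$ and the sets $Y_k$. The needles are chosen so that
\begin{equation}\label{prim}
\psi_{ik}=(B_{ik}''+B_{ik})',\qquad\psi_{ik}e^{\jj\theta}=\big((B_{ik}''-\jj B_{ik}')e^{\jj\theta}\big)' .
\end{equation}
Thus a needle contributes nothing to (\ref{moments}) unless a bar meets its support.

\begin{lemma}\label{lem:hard}
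There are $N_0$, $M_0$ and $c_1>0$ such that the following holds for $N\ge N_0$ and $M\ge M_0$. There exist $F_0$ and $\eta\ge c_1N^{-1-\kappa}M^{-1-\alpha}$, both independent of the sets $Y_k$, such that for offsets in $[0,1)$: \\
1) $F(x)\ge F_0$ unless $x\in W_k$ for some $k$ with $Y_k\ne\emptyset$; \\
2) $F(x)\le F_0-0.9\,\eta|Y_k|$ at some $x\in W_k$; \\
3) in cases (G) and (Q), $F(x)\ge F_0-1.1\,\eta|Y_k|$ for all $x\in W_k$.
\end{lemma}

\begin{proof}
Write $s_i^0,z_i^0,F^0$ for the quantities belonging to $b=b_0$, and let $F_0=F^0(0)$. By (\ref{prim}), $F=F^0$ outside the windows with $Y_k\neq\emptyset$. For $x\in W_k$, put $\xi=2Mx-k+1$. Then
$$
s_i=s_i^0+t_{i+1}-t_i,\qquad z_i=z_i^0+w_{i+1}-w_i ,
$$
where $t_i=w_i=0$ for $i\notin Y_k$, and for $i\in Y_k$
$$
t_i=-\sigma_iad^{1+\alpha}\big(\chi''(\xi)+d^2\chi(\xi)\big),\qquad
w_i=-\sigma_iad^{1+\alpha}\big(\chi''(\xi)-\jj d\chi'(\xi)\big)e^{\jj\varphi_i}.
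$$
Summation by parts gives
\begin{equation}\label{expand}
\sum_i|z_i|^2-\sum_i|z_i^0|^2=2\sum_{i\in Y_k}\langle w_i,z_{i-1}^0-z_i^0\rangle+\sum_i|w_{i+1}-w_i|^2 .
\end{equation}

\emph{Case (G).} Let $H=a\Delta^{1+\alpha}$. For every offset, $\sum_i|s_i^0|\le\int|b_0|$. Equality holds for $x\in[0,1/2]$, where $s_i^0=\sigma_iH$. So $F^0\ge F_0$, with equality on $[0,1/2]$, and Claim 1) follows.

Let $x\in W_k$. For large $M$ we have $|t_i|\le H/2$. Also $s_N=0$ if $\sigma_N=0$. Hence $|s_i|=\sigma_is_i$ for all $i$. Since $\sigma_{i-1}=-\sigma_i$ for $i\in P$,
$$
\sum_i|s_i|-\sum_i|s_i^0|=-2\sum_{i\in Y_k}\sigma_it_i=2ad^{1+\alpha}|Y_k|\big(\chi''(\xi)+O(d^2)\big).
$$
As $\max\chi''=1$, Claims 2) and 3) hold with $\eta=ad^{1+\alpha}/\pi$.

\emph{Case (Q).} Write $z_i^0=o_i+e_i$, where $o_i=4\sin(\Delta/2)e^{\jj(\varphi_i+\Delta/2)}$ and $e_i=\int_{\varphi_i}^{\varphi_{i+1}}b_0e^{\jj\theta}d\theta$. The sum $\sum_i|o_i|^2$ is constant. The sum $\sum_i\langle o_i,e_i\rangle$ is the integral of $b_0$ against a $\Delta$-periodic function, so it vanishes because $\sum_i\sigma_i=0$.

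It remains to consider $\sum_i|e_i|^2$. Let $v_i$ be the integral of $a\Delta^\alpha\zeta(\theta/\Delta-i+1)e^{\jj\theta}$. For $x\in[0,1/2]$ we have $e_i=\sigma_iv_i$. For $x\in(1/2,1)$, bar $i$ splits $v_i$ into the part $v_i^-$ before the bar and the part $v_i^+$ after it, and $e_i=\sigma_iv_i^++\sigma_{i+1}v_{i+1}^-$. The products $\langle v_i^+,v_{i+1}^-\rangle$ and $\langle v_i^-,v_i^+\rangle$ are nonnegative, since the directions involved differ by at most $\Delta$. As $\sigma_i\sigma_{i+1}\le0$,
$$
\sum_i|e_i|^2\le\sum_i\sigma_i^2\big(|v_i^+|^2+|v_i^-|^2\big)\le\sum_i\sigma_i^2|v_i|^2 .
$$
Again $F^0\ge F_0$ with equality on $[0,1/2]$, and Claim 1) follows.

For $x\in W_k$ and $i\in Y_k$,
$$
e_{i-1}-e_i=-2\sigma_iHe^{\jj\varphi_i}\big(1+O(\Delta)\big),\qquad o_{i-1}-o_i=-8\jj\sin^2(\Delta/2)\,e^{\jj\varphi_i}.
$$
Their inner products with $w_i$ are $2Had^{1+\alpha}(\chi''(\xi)+O(\Delta))$ and $O(d^{2+\alpha}\Delta^2)$, respectively. The last sum in (\ref{expand}) is $O(|Y_k|d^{2+2\alpha})$. Since $\alpha\le1$ and $a$ is fixed, (\ref{expand}) equals
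$$
4Had^{1+\alpha}|Y_k|\big(\chi''(\xi)+O(1/N+1/M)\big).
$$
Claims 2) and 3) hold with $\eta=NHad^{1+\alpha}/\pi^2$.

\emph{Case (S).} The function $(2+a\cos\theta)e^{\jj\theta}$ has frequencies $0,1,2$. Hence $|z_i^0|^2$ is a fixed trigonometric polynomial of degree at most $2$ in $\varphi_i$, and its sum over $i$ is constant. Thus $F^0\equiv F_0$, which gives Claim 1). By Taylor expansion,
$$
z_{i-1}^0-z_i^0=\Delta^2\big(a\sin\varphi_i-\jj(2+a\cos\varphi_i)\big)e^{\jj\varphi_i}+O(\Delta^3).
$$
Choose $x\in W_k$ with $\chi''(\xi)=1$. Since $\sin\varphi_i\ge1/2$ for $i\in P$, the quantity (\ref{expand}) is at least $ad^{1+\alpha}\Delta^2|Y_k|(a-O(\Delta))$. Claim 2) holds with $\eta=Na^2\Delta^2d^{1+\alpha}/(4\pi^2)$.

In each case $\eta$ is a positive constant times $N^{-1-\kappa}M^{-1-\alpha}$.
\end{proof}

\begin{theorem}\label{thm:low}
In each case of Assumption~\ref{ass} there are $L_0$, $N_0$ and $c>0$, depending only on $\alpha$, such that the following claims hold for $L\ge L_0$, $N\ge N_0$ and $K\ge1$. They hold even for a centralized search that knows $\Omega$, $f$ and $\omega$. \\
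1) Every randomized adaptive search with at most $K$ balanced trials has, on some instance, error at least $cN^{-\kappa}K^{-1-\alpha}$ with probability at least $1/2$. \\
2) Every deterministic adaptive search with at most $K$ arbitrary trials has, on some instance, error at least $cN^{-\kappa}K^{-1-\alpha}$.
\end{theorem}

\begin{proof}
Take $M=\max\{M_0,16K\}$, so that $\eta N$ is at least a constant times $N^{-\kappa}K^{-1-\alpha}$.

For Claim 1), draw $k$ uniformly, let $Y_k=P$, and leave the other sets empty. Fix the random choices of the search and run it on $b_0$. Its trials and its answer meet at most $K+1\le M/2$ windows. If $W_k$ is not among them, then by (\ref{prim}) the run on the drawn instance is identical, and its answer lies outside $W_k$. By Lemma~\ref{lem:hard} the error is then at least $0.9\eta N/4$. Averaging over the random choices shows that, for some fixed $k$, this happens with probability at least $1/2$.

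For Claim 2), run the search on $b_0$. Each of the at most $NK$ bar positions meets the support of at most one needle. So there are fewer than $8K$ indices $k$ for which more than $N/8$ of the needles $\psi_{ik}$ are met. Choose another $k$ whose window does not contain the answer. Let $Y_k$ consist of those $i\in P$ for which $\psi_{ik}$ is not met, and leave the other sets empty. The run is unchanged, $|Y_k|\ge N/8$, and the error is at least $0.9\eta N/8$.
\end{proof}

We turn to communication in cases (G) and (Q). Rounding each record of Algorithm~\ref{alg:search} to the required accuracy would cost a logarithmic number of bits per offset. To avoid this, the agents transmit rounded second differences and spend high precision only on promising offsets.

Let $K=2^n$ with $n\ge1$, and put $\epsilon_0=AK^{-1-\alpha}$ and $\delta_t=2^t/K$. For $0\le t<n$, the \emph{intervals of height} $t$ are the half-open dyadic subintervals of $[0,1)$ of length $2\delta_t$. Let $I_t(x)$ be the one containing $x$. For such an interval $I$ with midpoint $z$, write $D_IF=F(z+\delta_t)+F(z-\delta_t)-2F(z)$, and define
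$$
y_{i,I}=1-\frac{N\,D_Ig_i}{A\delta_t^{1+\alpha}},\qquad y_I=\frac1N\sum_iy_{i,I}=1-\frac{D_IF}{A\delta_t^{1+\alpha}} .
$$
Agent $i$ can compute $y_{i,I}$ from its two reference sectors, and $y_{i,I}\ge0$ by Lemma~\ref{lem:semi}.

Let $\Lambda_I$ be the piecewise linear function that equals $1$ at $z$ and vanishes at the ends of $I$ and outside it. Adding the node $z$ to a piecewise linear interpolant of $F$ changes the interpolant by $-\frac12(D_IF)\Lambda_I$. Since $F(0)=F(1)$, every grid point $x=k/K$ therefore satisfies
\begin{equation}\label{faber}
F(x)=F(0)+\frac A2\sum_{t=0}^{n-1}\delta_t^{1+\alpha}\,\big(y_{I_t(x)}-1\big)\,\Lambda_{I_t(x)}(x).
\end{equation}
The coefficients $y_I$ can be large, because (\ref{semi}) is one-sided. The next lemma shows that large coefficients occur only at offsets that may be discarded.

\begin{lemma}\label{lem:seven}
If $x\in[0,1)$ and $F(x)\le J^*+\epsilon_0$, then $y_{I_t(x)}\le7$ for all $t$.
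\end{lemma}

\begin{proof}
Let $z$ be the midpoint of $I=I_t(x)$, so that $|z-x|\le\delta_t$. By (\ref{semi}) and $\epsilon_0\le A\delta_t^{1+\alpha}$,
$$
F(z)\le2F(x)-F(2x-z)+A\delta_t^{1+\alpha}\le J^*+3A\delta_t^{1+\alpha}.
$$
Hence $-D_IF\le2(F(z)-J^*)\le6A\delta_t^{1+\alpha}$.
\end{proof}

A \emph{counter of scale} $Q$ for $I$, where $Q$ is a power of two, works as follows. Each agent independently rounds $Qy_{i,I}/N$ to an adjacent integer $Z_i\ge0$, at random and without bias. The partial sums travel along $1\to2\to\dots\to N$. Each is sent as its residue modulo $8Q$, followed by a flag that records whether it has reached $8Q$. This takes $\log_2Q+4$ bits per link. With $Z=\sum_iZ_i$, agent $N$ sets $\hat y_I=Z/Q$ if $Z<8Q$, and $\hat y_I=+\infty$ otherwise.

\begin{lemma}\label{lem:count}
For $0<\tau<1$, $\Pr(\hat y_I<y_I-\tau)\le16/(Q\tau^2)$. If $y_I\le7$, then also $\Pr(\hat y_I>y_I+\tau)\le16/(Q\tau^2)$.
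\end{lemma}

\begin{proof}
The variance of $Z_i$ is at most the fractional part of $Qy_{i,I}/N$, and hence at most $Qy_{i,I}/N$. So $Z/Q$ has mean $y_I$ and variance at most $y_I/Q$. If $y_I\le16$, the first event implies $|Z/Q-y_I|>\tau$. If $y_I\le7$, so does the second. Chebyshev's inequality covers both situations. If $y_I>16$, the first event implies $Z/Q<8<y_I/2$, which has probability at most $4/(Qy_I)$.
\end{proof}

For a failure probability $\beta\in(0,1/3]$, define
$$
n_0=0,\qquad n_{r+1}=\min\{n,\ n_r+\lceil2^{n_r/2}\rceil\},\qquad\tau_{r,t}=2^{-r-3}8^{-t},\qquad\beta_r=\beta\,2^{-r-2-n_{r+1}} .
$$
Let $Q_{r,t}$ be the least power of two that is at least $2^{t+5}/(\beta_r\tau_{r,t}^2)$.

\begin{algorithm}[t]
\caption{Circular Search with Short Messages}\label{alg:bits}
\begin{algorithmic}[1]
\State Set $r=0$ and $S_0=\{k/K:0\le k<K\}$.
\While{$n_r<n$}
\State For each $t$, run a fresh counter of scale $Q_{r,t}$ for every interval of height $t$ that meets $S_r$.
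\State For $x\in S_r$, define $\hat F(x)$ by (\ref{faber}) with $\hat y$ in place of $y$. Set $\hat F(x)=+\infty$ if some $\hat y_{I_t(x)}$ is infinite.
\State Agent $N$ lets $S_{r+1}$ consist of $2^{n-n_{r+1}}$ points of $S_r$ with the smallest $\hat F$. The constant $F(0)$ is not needed for this comparison.
\State Circulate $S_{r+1}$ as a mask of $|S_r|$ bits, and increase $r$ by one.
\EndWhile
\State Every agent returns the remaining offset.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bits}
In cases (G) and (Q), let $N\ge2$ and $K=2^n\ge2$. With probability at least $1-\beta$, Algorithm~\ref{alg:bits} succeeds with tolerance $\epsilon_0=CN^{-\kappa}K^{-1-\alpha}$. It always sends $O(K\log(1/\beta))$ bits per link, and it can be run in $O(N\log^*K+K\log(1/\beta))$ rounds, where $\log^*$ is the iterated logarithm.
\end{theorem}

\begin{proof}
Put $\epsilon'_r=2^{-r-3}\epsilon_0$. Errors of size $\tau_{r,t}$ in the coefficients change (\ref{faber}) by at most $\frac12\epsilon_0\sum_t4^t\tau_{r,t}\le\epsilon'_r$. Moreover, $\sum_t16/(Q_{r,t}\tau_{r,t}^2)\le\beta_r$, and the coefficients enter (\ref{faber}) with nonnegative weights. Condition on the stages before $r$. Lemmas~\ref{lem:seven} and \ref{lem:count} give, for $x\in S_r$,
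\begin{align}
\Pr\big(\hat F(x)<F(x)-\epsilon'_r\big)&\le\beta_r,\label{under}\\
\Pr\big(\hat F(x)>F(x)+\epsilon'_r\big)&\le\beta_r\qquad\text{if }F(x)\le J^*+\epsilon_0.\label{over}
\end{align}

Consider the invariant
\begin{equation}\label{inv}
\min_{S_r}F\le J^*+(1-2^{-r-1})\epsilon_0 .
\end{equation}
It holds for $r=0$ by (\ref{growth}). Suppose that it holds for $r$, and let $x_r$ minimize $F$ on $S_r$. Call a point underestimated if the event in (\ref{under}) occurs. By Markov's inequality, the probability that at least $|S_{r+1}|$ points are underestimated is at most $\beta_r|S_r|/|S_{r+1}|\le\beta2^{-r-2}$. Together with (\ref{over}), this shows that, except with probability $\beta2^{-r-1}$, some $x\in S_{r+1}$ is not underestimated and $\hat F(x_r)\le F(x_r)+\epsilon'_r$. Then either $x_r\in S_{r+1}$, or
$$
F(x)\le\hat F(x)+\epsilon'_r\le\hat F(x_r)+\epsilon'_r\le F(x_r)+2^{-r-2}\epsilon_0 .
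$$
In both cases (\ref{inv}) holds for $r+1$. The failure probabilities sum to at most $\beta$.

Stage $r$ uses at most $K\min\{2^{-n_r},2^{-t}\}$ counters of height $t$. Since $r\le n_r$, each takes $O(t+n_{r+1}+\log(1/\beta))$ bits. Including the mask, the stage costs
$$
O\Big(K\,2^{-n_r}(1+n_r)\big(n_{r+1}+\log(1/\beta)\big)\Big)
$$
bits per link. The $n_r$ are distinct integers and $n_{r+1}\le n_r+2^{n_r/2}+1$. The sum over $r$ is therefore $O(K\log(1/\beta))$.

If residues are sent with the least significant bit first, an agent can forward each output bit one round after it receives the corresponding input bit. A stage then takes $O(N)$ rounds plus its number of bits per link. There are $O(\log^*K)$ stages, because $n_{r+1}\ge n_r+2^{n_r/2}$ before the last one.
\end{proof}

The matching lower bound uses the following theorem \cite{ks92,raz92}. There is $c_0>0$ such that every two-party protocol with shared randomness that decides whether two subsets of $\{1,\dots,M\}$ intersect, with error probability at most $1/3$ on every input, exchanges at least $c_0M$ bits in the worst case.

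\begin{theorem}\label{thm:bitlow}
In cases (G) and (Q) there are $L_0$, $N_0$ and $c>0$, depending only on $\alpha$, with the following property. Let $L\ge L_0$, $N\ge N_0$ and $0<\epsilon\le cN^{-\kappa}$, and put $K_\epsilon=(N^\kappa\epsilon)^{-1/(1+\alpha)}$. Suppose that a protocol, possibly with shared randomness, succeeds with tolerance $\epsilon$ with probability at least $2/3$ on every instance. Then in the worst case it sends at least $cNK_\epsilon$ bits in total. In the synchronous model it needs at least $c(N+K_\epsilon)$ rounds.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor N/5\rfloor$, $P_1=\{\ell+1,\dots,2\ell\}$ and $P_2=\{3\ell+1,\dots,4\ell\}$. By Lemma~\ref{lem:hard}, one can choose $M=\lfloor c_2K_\epsilon\rfloor$, with a small constant $c_2$, so that $\epsilon\le\eta\ell/2$. Taking $c$ small makes $M$ exceed any required constant.

Given $\mathcal A,\mathcal B\subseteq\{1,\dots,M\}$, let $Y_k$ contain $P_1$ if $k\in\mathcal A$, contain $P_2$ if $k\in\mathcal B$, and contain nothing else. If $\mathcal A\cap\mathcal B\ne\emptyset$, then $J^*\le F_0-1.8\eta\ell$. On the other hand, $F\ge F_0-1.1\eta\ell$ outside the windows indexed by $\mathcal A\cap\mathcal B$. A successful answer thus identifies a common element.

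Only the data of agents $\ell,\dots,2\ell$ depend on $\mathcal A$, and only those of agents $3\ell,\dots,4\ell$ depend on $\mathcal B$. For any $j\in\{1,\dots,\ell-1\}$, a party holding $\mathcal A$ can therefore simulate agents $j+1,\dots,2\ell+j$, while a party holding $\mathcal B$ simulates the rest. They exchange only the traffic on the links $(j,j+1)$ and $(2\ell+j,2\ell+j+1)$, with a constant-factor overhead for labels and delimiters. These pairs of links are disjoint for different $j$.

Suppose that the protocol always sends at most $B$ bits. The parties draw $j$ uniformly and abandon the simulation if the traffic on the two links would exceed $6B/(\ell-1)$. By Markov's inequality this has probability at most $1/6$. If the first party's answer lies in a window $W_k$ with $k\in\mathcal A$, it sends $k$, and the second party checks whether $k\in\mathcal B$. This test never accepts disjoint sets, and it accepts intersecting sets with probability at least $1/2$. Two repetitions reduce the error to $1/4$, so
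$$
c_0M\le C\big(B/(\ell-1)+\log M\big).
$$
For large $M$ this gives $B\ge cNK_\epsilon$. In the synchronous model each round costs the parties $O(1)$ bits, so the same argument bounds the number of rounds below by a constant times $M$.

Finally, take $\mathcal B=\emptyset$ and $\mathcal A=\{1\}$ or $\mathcal A=\{2\}$. By Lemma~\ref{lem:hard}, a successful answer lies in $W_1$ or in $W_2$, respectively. After fewer than $\ell$ rounds, the answer of agent $3\ell$ has the same distribution in both instances. It cannot lie in each of two disjoint windows with probability $2/3$, so at least $\ell$ rounds are needed.
\end{proof}

For the location optimization problem of \cite{cor04}, these results take a simple form.

\begin{coro}\label{cor}
Let $f(p,q)=|p-q|^2$, and let the density and the boundary slopes be Lipschitz, as in case (Q) with $\alpha=1$. Let $L\ge L_0$, $N\ge N_0$ and $\epsilon\le cN^{-2}$. Up to constant factors, reaching tolerance $\epsilon$ with probability $2/3$ on every instance takes $1/(N\sqrt\epsilon)$ balanced trials for a search, and $1/\sqrt\epsilon$ bits in total for a protocol. In particular, the order of the total communication does not depend on $N$.
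\end{coro}

\begin{proof}
Here $\kappa=2$ and $K_\epsilon=1/(N\sqrt\epsilon)$. Apply Theorems~\ref{thm:up} and \ref{thm:bits} with $\beta=1/3$ and with $K$ a sufficiently large power of two of order $K_\epsilon$. The lower bounds follow from Theorems~\ref{thm:low} and \ref{thm:bitlow}.
\end{proof}

\section{Case Studies}\label{sec:cas}

This section compares the guarantees analytically on the example simulated in \cite{zf22}. There $f(p,q)=|p-q|^2$, $r_{in}=1+0.5\sin2\theta$, $r_{out}=3+0.5\cos2\theta$, and $\rho$ is proportional to $e^{\sin^2\theta+\cos\theta}+0.01r$. At $\theta=0$ and at $\theta=\pi$ the bar spans $1\le r\le3.5$, so
$$
\frac{\bar\omega}{\underline\omega}\ge\frac{\omega(0)}{\omega(\pi)}=\frac{5.625\,e+0.41875/3}{5.625\,e^{-1}+0.41875/3}>6.9 .
$$
For the team of $N=8$ agents used there, the sum in (\ref{old}) exceeds $7\times10^5$.

These data are smooth, and the curves are separated from each other and from the origin. Case (Q) with $\alpha=1$ therefore applies for every $N\ge2$, even if a centroid falls in the hole. Case (S) applies for every $\alpha>1$ once $N$ is large. Table~\ref{tab} lists the resulting bounds. It compares orders of proved estimates. The constants have not been evaluated, and no claim is made about the observed error of either algorithm on this example.

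\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Error bound & Balancing phases & Condition\\
\midrule
\cite[Theorem 3.2]{zf22} & $O\big((\bar\omega/\underline\omega)^{N-1}/K\big)+\epsilon$ & $K$ & nonsingular Hessians\\
Theorem~\ref{thm:up}, (Q) & $O\big((NK)^{-2}\big)$ & $1$ & $N\ge2$\\
Theorem~\ref{thm:up}, (S) & $O\big((NK)^{-1-\alpha}\big)$ & $1$ & $\alpha>1$, $N\ge N_1$\\
\bottomrule
\end{tabular}
\caption{Guarantees after $K$ trials on the example of \cite{zf22}.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

For equitable radial partitions with H\"older data as in Assumption~\ref{ass} and large $N$, the best worst-case error after $K$ balanced trials has order $N^{-\kappa}K^{-1-\alpha}$. For the quadratic cost, the exponent $\kappa$ changes from $2\alpha$ to $1+\alpha$ at $\alpha=1$. For $\alpha\le1$ and small tolerance, the number of bits needed from a balanced start was also determined up to a constant factor.

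The optimum in (\ref{prob}) ranges over radial partitions only, and the initial balancing phase, which exchanges real numbers, is not included in the bit count. Three questions remain open: whether randomized unbalanced trials can do better, how many bits are needed when $\alpha>1$, and whether the factor $\log^*K$ in the number of rounds can be removed.

\begin{thebibliography}{99}

\bibitem{cor04} J. Cort\'es, S. Mart\'inez, T. Karatas and F. Bullo, Coverage control for mobile sensing networks, \emph{IEEE Trans. Robotics and Automation} 20(2), 243--255, 2004.

\bibitem{cort10} J. Cort\'es, Coverage optimization and spatial load balancing by robotic sensor networks, \emph{IEEE Trans. Automatic Control} 55(3), 749--754, 2010.

\bibitem{pav11} M. Pavone, A. Arsie, E. Frazzoli and F. Bullo, Distributed algorithms for environment partitioning in mobile robotic networks, \emph{IEEE Trans. Automatic Control} 56(8), 1834--1848, 2011.

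\bibitem{pal19} J. M. Palacios-Gas\'os, D. Tardioli, E. Montijano and C. Sag\"u\'es, Equitable persistent coverage of non-convex environments with graph-based planning, \emph{Int. J. Robotics Research} 38(14), 1674--1694, 2019.

\bibitem{sad23} A. Sadeghi Yengejeh, A. B. Asghar and S. L. Smith, Distributed multirobot coverage control of nonconvex environments with guarantees, \emph{IEEE Trans. Control of Network Systems} 10(2), 796--808, 2023.

\bibitem{zf22} C. Zhai and P. Fan, Distributed coverage control of multi-agent systems with load balancing in non-convex environments, arXiv:2209.01532, 2022.

\bibitem{zfz23} C. Zhai, P. Fan and H.-T. Zhang, Sectorial coverage control with load balancing in non-convex hollow environments, \emph{Automatica} 157, 111246, 2023.

\bibitem{fz25} X. Feng and C. Zhai, Multi-agent coverage control in non-convex annulus region with conformal mapping, arXiv:2502.04697, 2025.

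\bibitem{fz26} X. Feng and C. Zhai, Distributed coverage control on poriferous surface via poly-annulus conformal mapping, arXiv:2601.13688, 2026.

\bibitem{zl25} C. Zhai and Y. Li, Distributed rotary coverage control of multi-agent systems in uncertain environments, arXiv:2512.17174, 2025.

\bibitem{z26} C. Zhai, Distributed circumferential coverage control in non-convex annulus environments, arXiv:2602.06472, 2026.

\bibitem{del10} J. Delon, J. Salomon and A. Sobolevski, Fast transport optimization for Monge costs on the circle, \emph{SIAM J. Applied Mathematics} 70(7), 2239--2258, 2010.

\bibitem{can04} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{ali17} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, QSGD: Communication-efficient SGD via gradient quantization and encoding, \emph{Advances in Neural Information Processing Systems} 30, 2017.

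\bibitem{eve06} E. Even-Dar, S. Mannor and Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, \emph{J. Machine Learning Research} 7, 1079--1105, 2006.

\bibitem{aga17} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons, \emph{Proc. Conference on Learning Theory}, PMLR 65, 39--75, 2017.

\bibitem{nov88} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{ak20} D. Alistarh and J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222, 2020.

\bibitem{ks92} B. Kalyanasundaram and G. Schnitger, The probabilistic communication complexity of set intersection, \emph{SIAM J. Discrete Mathematics} 5(4), 545--557, 1992.

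\bibitem{raz92} A. A. Razborov, On the distributional complexity of disjointness, \emph{Theoretical Computer Science} 106(2), 385--390, 1992.

\end{thebibliography}

\end{document}
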